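# A rank-one proof of the interior minimum theorem for eigenvalues of symmetric interval matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Nerantzis and Adjiman on interior minimizers of the $k$th largest eigenvalue of a symmetric interval matrix whose off-diagonal entries all have positive width. For $k\ge2$, replacing one rank-one term by another keeps the diagonal fixed and lowers the $k$th eigenvalue by exactly any prescribed amount, whatever the multiplicities. Hence interior minimizers do not exist for $k\geq 2$. For $k=1$ the theorem follows from convexity. We also derive an explicit inner bound for $k\ge2$, and we reprove the convergence estimate for the associated branch-and-bound algorithm, with a necessary correction for rounding.

**Keywords:** interval matrix; eigenvalue bounds; interlacing; local search; branch-and-bound

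**AMS Subject Classification:** 15A42; 65G40; 65K05

## 1. Introduction

When the entries of a symmetric matrix are known only to lie in intervals, each eigenvalue ranges over an interval too. Bounds on these ranges are needed, for instance, to construct convex underestimators in global optimization [1]. Exact answers are hard to obtain: even deciding positive definiteness of a symmetric interval matrix is NP-hard [9].

Outer bounds are available from perturbation theory [5,10]. Exact bounds depend on knowing where the extreme values are attained. Hertz [4] showed that vertex matrices suffice for the minimum of the smallest eigenvalue and the maximum of the largest. Deif [3] treated all eigenvalues under a sign condition on the eigenvectors. Hladík, Daney and Tsigaridas [6] related the boundary points of the union of the ranges to vertices of principal submatrices. They noted that their argument does not cover multiple eigenvalues at endpoints lying inside this union. Local extrema of ordered eigenvalues in generic families of matrices are studied in [2].

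The closest work is that of Nerantzis and Adjiman [8], who gave a branch-and-bound algorithm for each individual eigenvalue. Their main theorem [8, Theorem 5.2], which contains [8, Theorem 5.1], concerns interval matrices whose off-diagonal entries have positive width. It says that if an interior matrix minimizes the $k$th largest eigenvalue, with orthonormal eigenvectors $v_1,\dots,v_n$, then

$$
\lambda_k=\dots=\lambda_{k+s}\quad\text{and}\quad\sum_{i=0}^{s}\|v_{k+i}\|_\infty^2\ge1\qquad\text{for some } s\in\{0,\dots,n-k\}. \tag{1}
$$

We prove this by showing that, under the same hypothesis, an interior minimizer forces $k=1$. The argument consists of one explicit formula and one application of interlacing. It needs no spectral gap, no grouping of equal eigenvalues and no estimate on eigenvectors. The remaining case $k=1$ is a standard convexity argument. We know of no earlier proof of (1) other than that in [8], and of no earlier statement that interior minimizers are impossible for $2\le k\le n-1$.

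Section 2 fixes notation. Section 3, which is independent of the rest, deals with the convergence estimate of [8]. Section 4 contains the proof of the main theorem. Examples follow in Section 5 and conclusions in Section 6.

## 2. Preliminaries

All matrices are real, symmetric and $n\times n$, with $n\ge2$. Eigenvalues are ordered as $\lambda_1(M)\ge\dots\ge\lambda_n(M)$. We write $\operatorname{diag}(M)$ for the diagonal matrix with the same diagonal as $M$.

**Definition 1** (symmetric interval matrix). Given bounds $\underline{m_{ij}}=\underline{m_{ji}}\le\overline{m_{ij}}=\overline{m_{ji}}$, let $[M]$ be the set of symmetric matrices $M$ with $\underline{m_{ij}}\le m_{ij}\le\overline{m_{ij}}$ for all $i,j$. Its *centre* $C$ and *radius* $E$ have entries $(\overline{m_{ij}}+\underline{m_{ij}})/2$ and $(\overline{m_{ij}}-\underline{m_{ij}})/2$. We put $\underline{\lambda_k}([M])=\min_{M\in[M]}\lambda_k(M)$.

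**Definition 2** (interior). The interior $\mathcal I([M])$ consists of those $M\in[M]$ with $\underline{m_{ij}}<m_{ij}<\overline{m_{ij}}$ whenever $\underline{m_{ij}}<\overline{m_{ij}}$.

The main proof uses two textbook facts [7, Sections 4.2–4.3]. First, $\lambda_1(M)=\max_{\|x\|_2=1}x^TMx$, so $\lambda_1$ is convex. Second, for every symmetric $B$ and every vector $b$ we have the interlacing inequality

$$
\lambda_k(B)\le\lambda_k(B+bb^T)\le\lambda_{k-1}(B),\qquad 2\le k\le n. \tag{2}
$$

## 3. General bounding approach

The algorithm of [8] repeatedly bisects off-diagonal entries at their midpoints. For a piece with centre $C$ and radius $E$, it bounds the minimum of $\lambda_k$ by

$$
l=\lambda_k(C)-\|E\|_\infty,\qquad u=\lambda_k(C),
$$

where $\|\cdot\|_\infty$ is the largest absolute row sum. These bounds, which go back to Rohn (see [5]), are valid by Weyl's inequality [7, Section 4.3]: every $M$ in the piece satisfies $|\lambda_k(M)-\lambda_k(C)|\le\|M-C\|_2\le\|E\|_\infty$.

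The following is the count of [8, Proposition 4.3], with the number of halvings rounded up to an integer.

**Proposition 3.1.** *Let $[M]$ have diagonal entries of width zero and off-diagonal entries of width $w>0$. Given $\epsilon>0$, put*

$$
N=\frac{n(n-1)}2,\qquad R=\frac{(n-1)w}{2\epsilon},\qquad q=\max\{0,\lceil\log_2R\rceil\}.
$$

*Then $2^{qN}-1$ bisections suffice to obtain $u-l\le\epsilon$ on every piece.*

*Proof.* Divide each of the $N$ off-diagonal intervals into $2^q$ equal parts. This gives $2^{qN}$ pieces, and each bisection adds one piece. On every piece, $u-l=(n-1)w/2^{q+1}\le\epsilon$. ∎

The count printed in [8] is $\lceil R^N-1\rceil$. It agrees with Proposition 3.1 when $R\in\{1,2,4,\dots\}$, but Example 3 shows that it is too small in general.

## 4. Local search and interior minimizers

### 4.1 The argument of Nerantzis and Adjiman

The proof in [8] collects the eigenvalues $\lambda_k=\dots=\lambda_{k+s}$ and forms the projector $P$ onto their eigenvectors. It supposes that the sum $m$ in (1) is less than $1$ and adds $\rho(mI-P)$, with $\rho$ limited by the gap to the next eigenvalue. The resulting matrix generally has the wrong diagonal. A second perturbation restores the diagonal, and its effect is controlled by eigenvalue monotonicity and the definition of $m$.

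We keep from [8] the idea of a low-rank change followed by a correction of the diagonal. However, we work with the eigenvector *above* $v_k$, and we arrange for the correction to be a multiple of the identity. Its effect on the spectrum is then known exactly.

### 4.2 A rank-one exchange

**Theorem 4.1.** *Let all off-diagonal entries of $[M]$ have positive width, and let $1\le k\le n$. Suppose that $M^*\in\mathcal I([M])$ is a local minimizer of $\lambda_k$ on $[M]$. Then $k=1$, and (1) holds for every choice of orthonormal eigenvectors $v_i$ belonging to the eigenvalues $\lambda_i=\lambda_i(M^*)$.*

*Proof.* Every symmetric matrix that has the same diagonal as $M^*$ and is close enough to $M^*$ lies in $[M]$.

Suppose that $k\ge2$. For $t\ge0$ define vectors $a,b$ and a matrix $M_t$ by

$$
a=\sqrt{\lambda_{k-1}-\lambda_k}\;v_{k-1},\qquad b_i=\pm\sqrt{a_i^2+t},\qquad M_t=M^*-aa^T+bb^T-tI, \tag{3}
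$$

where $b_i$ takes the sign of $a_i$ (plus if $a_i=0$). Then $M_t$ has the same diagonal as $M^*$, and $M_t\to M^*$ as $t\to0$. Subtracting $aa^T$ lowers $\lambda_{k-1}$ to $\lambda_k$ and leaves the other eigenvalues unchanged. So for $B=M^*-aa^T$, both outer terms of (2) equal $\lambda_k$, and therefore

$$
\lambda_k(M_t)=\lambda_k-t. \tag{4}
$$

This contradicts local minimality. Hence $k=1$.

Now move $M^*$ towards its diagonal. For small $t>0$, minimality and convexity give

$$
\lambda_1\le\lambda_1\big((1-t)M^*+t\operatorname{diag}(M^*)\big)\le(1-t)\lambda_1+t\max_j m^*_{jj}.
$$

Thus $m^*_{jj}\ge\lambda_1$ for some $j$. The $j$th coordinate vector therefore maximizes $x^TM^*x$ on the unit sphere, so it lies in the eigenspace of $\lambda_1$. Expanding it in the basis $v_1,\dots,v_{1+s}$ of that eigenspace gives

$$
1=\sum_{i=0}^s (v_{1+i})_j^2\le\sum_{i=0}^s\|v_{1+i}\|_\infty^2 . \qquad ∎
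$$

Theorem 4.1 contains [8, Theorem 5.2]. It needs only local minimality and places no condition on the diagonal widths. It also gives [8, Theorem 5.1]: in (1), either $s\ge1$ and $\lambda_k=\lambda_{k+1}$, or $s=0$ and $\|v_k\|_\infty=1$. Applying the theorem to $-[M]$ gives the corresponding result for maximizers, which can be interior only when $k=n$.

*Remark.* The positive-width hypothesis is stated in [8, Theorem 5.1] and is implicit in [8, Theorem 5.2]. It cannot be omitted. If $[M]$ consists of the single matrix $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, that matrix is an interior minimizer with simple eigenvalues, yet $\|v_k\|_\infty^2=1/2$.

The derivation of (4) did not use minimality, so (3) can serve as a local search step from any symmetric matrix. Starting from the centre improves the upper bound $u$ of Section 3 by an explicit amount.

**Corollary 4.2.** *Let $[M]$ have centre $C$, and let all its off-diagonal radii be at least $r>0$. For $2\le k\le n$, put $\delta=\lambda_{k-1}(C)-\lambda_k(C)$. Then*

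$$
\underline{\lambda_k}([M])\le\lambda_k(C)-\tfrac12\left(\sqrt{\delta^2+4r^2}-\delta\right).
$$

*Proof.* Use (3) with $C$ in place of $M^*$, and let $t$ be the positive root of $t^2+\delta t=r^2$. For $i\ne j$, the products $b_ib_j$ and $a_ia_j$ do not have opposite signs, and $|b_ib_j|\ge|a_ia_j|$. Since $\|a\|_2^2=\delta$, we get

$$
(b_ib_j-a_ia_j)^2\le b_i^2b_j^2-a_i^2a_j^2=t(a_i^2+a_j^2)+t^2\le\delta t+t^2=r^2.
$$

Hence $M_t\in[M]$, and (4) gives the bound. ∎

## 5. Results

### 5.1 Example 1: a coordinate eigenvector

Let $\delta,r>0$ and

$$
[M]=\begin{pmatrix}\delta&[-r,r]\\ [-r,r]&0\end{pmatrix}.
$$

At the centre, $v_2$ is a coordinate vector. Condition (1) therefore holds for $k=2$, and the search direction $\operatorname{diag}(v_2v_2^T)-v_2v_2^T$ of [8] is zero. Formula (3) gives

$$
M_t=\begin{pmatrix}\delta&\sqrt{t(\delta+t)}\\ \sqrt{t(\delta+t)}&0\end{pmatrix},
$$

with eigenvalues $\delta+t$ and $-t$. This path reaches the global minimum $\tfrac12(\delta-\sqrt{\delta^2+4r^2})$ of $\lambda_2$ when it meets the border, so Corollary 4.2 is sharp.

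The centre does minimize $\lambda_1$, because $\lambda_1(M)\ge m_{11}=\delta$ throughout $[M]$. Thus the case $k=1$ of Theorem 4.1 occurs.

### 5.2 Example 2: a multiple eigenvalue

At the zero matrix all eigenvalues coincide and $a=0$. Formula (3) gives $M_t=t(J-I)$, where $J$ is the matrix of ones. Its eigenvalues are $(n-1)t,-t,\dots,-t$, in agreement with (4) for every $k\ge2$.

### 5.3 Example 3: rounding in the bisection count

Take $n=k=2$, $m_{11}=100$, $m_{22}=-100$, $m_{12}\in[-3,3]$ and $\epsilon=1$. Then $R=3$ and $\lceil R^N-1\rceil=2$. Two midpoint bisections leave a piece of radius $3/2$, on which $l\le-101.5$. Every attained value of $\lambda_2$ is at least $-\sqrt{10009}>-100.05$. The gap on this piece therefore exceeds $\epsilon$, even if $u$ is improved by local search. Three bisections suffice, by Proposition 3.1.

## 6. Conclusions

For a symmetric interval matrix with off-diagonal entries of positive width, the interior minimum theorem of [8] follows from the identity (4) and the convexity of $\lambda_1$. The proof also shows that, for $k\ge2$, every local minimizer of $\lambda_k$ has an off-diagonal entry at an endpoint of its interval. It does not determine which entries these are, and we make no claim about the numerical performance of the step (3) inside a branch-and-bound algorithm.
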